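# THE DUAL GAP OF A PLANAR LINE PLAN WITH UNIT CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with $m$ arcs of unit capacity and a pool of admissible $(s,t)$-paths, called lines. We study the ratio between the number of arcs needed to block all lines and the maximum number of arc-disjoint lines. On planar networks the worst ratio is $\Theta(m/\log m)$. For pools of at most $N$ lines, where $N\ge m$, it is $\Theta(\min\{\sqrt{m\log N},\,m/\log m\})$. The lower bounds hold on series-parallel networks in which no two lines can run together. With parallel arcs allowed and no limit on the pool, we also show that the worst ratio is $(\frac12+o(1))\,m/\log_2 m$ on two-terminal series-parallel networks, and $\Theta(m^{p/(p+1)})$ for every fixed pathwidth $p\ge1$.

## 1. Introduction

**Motivation.** A planner who claims that a network cannot carry more trains would like to point to a bottleneck, that is, a small set of arcs that every line must use. If all paths are admissible, Menger's theorem provides one. If the lines must come from a given pool, we obtain the *Path Constrained Network Flow* (PCN) problem studied by Puhl and Stiller [16].

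For unit capacities, they show that it is NP-hard to decide whether the smallest bottleneck matches the best line plan. They also give an algorithm for $(s,t)$-extended outtrees, whose optimality rests on a matching bottleneck. We ask how far such a certificate can be carried, at least approximately, into the other graph classes of [16]. On planar networks, and already at treewidth two, it turns out that only a logarithmic factor can be saved over the trivial ratio $m$.

**Related Work.** The PCN problem is as hard to approximate as MAX CLIQUE, even on chain graphs [16]. The journal version [7] adds that finding a smallest bottleneck is as hard to approximate as SET COVER. The parameterized complexity of packing prescribed paths is studied in [3, 11].

Aharoni, Erdős and Linial [1] gave best possible relations between the packing and covering numbers of arbitrary set systems. For $N$ sets on $m$ points the ratio is $O(\sqrt{m\log N})$. Their extremal systems need not consist of paths in a planar network of comparable size. The planar examples known to us are grids and walls, with a ratio of order $\sqrt m$ [5, 10]. For *vertex*-disjoint paths, the ratio is bounded in terms of the treewidth, see Alon [2]. Bruhn, Heinlein and Joos [6] showed that edge versions of such statements can fail even at bounded pathwidth.

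The question is also related to depth reduction. By a lemma of Valiant [17], deleting $O(m\log\log m/\log m)$ arcs of an acyclic network leaves only paths of length $O(m/\log m)$. This bounds our ratio by $O(m\log\log m/\log m)$ on acyclic networks, see Lemma 2.1. Sparse acyclic graphs whose long paths survive many deletions go back to Erdős, Graham and Szemerédi [9].

**Definition of the Dual Gap.** A *network* is a loopless directed graph $G$ with a source $s$ and a sink $t$. All capacities are one. Parallel arcs are allowed, as in the chain graphs of [16], and so are opposite arcs. Paths are simple, and $\log$ has base two.

**Definition 1.1.** Let $\mathcal P$ be a nonempty set of directed $(s,t)$-paths in $G$, called *lines*. Let $\nu$ be the maximum number of arc-disjoint lines. A *cover* is a set of arcs meeting every line, and $\tau$ is the minimum size of a cover. The *dual gap* of $(G,\mathcal P)$ is the ratio $\tau/\nu$.

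Thus $\nu$ and $\tau$ are the optima of the $(s,t)$-PCN$_1$ problem of [16] and of its dual. The *core* of $G$ is the undirected multigraph underlying $G-\{s,t\}$. We identify its edges with the corresponding arcs.

**Results and Techniques.** Our main result is part (c) of the following theorem.

**Theorem 1.2.** *Let $m\to\infty$ and $N\ge m$. Among unit-capacity instances with at most $m$ arcs and at most $N$ lines, the largest dual gap is*
$$\Theta\big(\min\{\sqrt{m\log N},\ g(m)\}\big),$$
*where $g$ depends on the restriction placed on the core as follows.*

| | Core (parallel edges allowed) | $g(m)$ |
|---|---|---|
| (a) | treewidth at most one | $\sqrt m$ |
| (b) | pathwidth at most $p$, for fixed $p\ge1$ | $m^{p/(p+1)}$ |
| (c) | planar | $m/\log m$ |
| (d) | arbitrary | $m$ |

*The implied constants are absolute, except that in (b) they depend on $p$. The lower bounds hold with $\nu=1$ and with the restriction placed on all of $G$. In (c) they hold on two-terminal series-parallel networks.*

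In this range, planarity therefore does not improve the order of the worst gap until $\log N$ reaches the order $m/\log^2m$. From there on the planar gap stops growing. Part (d) is the network counterpart of [1] and is included for comparison. Subdividing every arc changes neither $\tau$ nor $\nu$, so (c) and (d) also hold without parallel arcs.

For series-parallel networks we determine the leading constant.

**Theorem 1.3.** *On two-terminal series-parallel networks with at most $m$ arcs of unit capacity, with parallel arcs allowed and no limit on the pool, the largest dual gap is $(\frac12+o(1))\,m/\log m$.*

For the lower bounds we place small copies of the chain construction of [16] in a hierarchy of bypasses, and we require each line to visit a majority of the copies. Providing bypasses at every scale is in the spirit of [9].

The planar upper bound does not try to make all lines short. We cut the network into cells so that all transit through any one cell can be blocked cheaply. We then block only the cells crossed by greedily chosen lines.

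**Structure of this Paper.** Section 2 contains the general upper bound and all lower bounds of Theorem 1.2. Section 3 proves the planar upper bound, and a slightly weaker bound for every excluded minor. Section 4 treats forests, bounded pathwidth and series-parallel networks.

## 2. Line Pools with a Large Dual Gap

We begin with two known upper bounds. The second is contained in [1].

**Lemma 2.1.** *Consider an instance with at most $m$ arcs and at most $N$ lines, $N\ge2$.*

1. *If every line avoiding an arc set $X$ has at most $\ell$ arcs, then $\tau\le|X|+\ell\nu$.*
2. *We have $\tau/\nu=O(\sqrt{m\log N})$.*

*Proof.* For (1), take a maximal family of arc-disjoint lines avoiding $X$. Their arcs together with $X$ form a cover.

For (2), let $\ell=\sqrt{m\ln N}$. In any family of lines with more than $\ell$ arcs each, some arc lies on at least a fraction $\ell/m$ of the lines. Choosing such arcs greedily, we meet all these lines with at most $(m/\ell)\ln N+1$ arcs. Now apply (1). □

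Our examples are first described by a random path, from which we then sample the pool. For positive integers $R$ and $D$, call a network *$(R,D)$-robust* if it has a random $(s,t)$-path with the following properties:

- Any two possible outcomes share an arc.
- Every set of at most $RD/16$ arcs is avoided with probability at least $16^{-R}$.

**Lemma 2.2.** *Let $m$ be sufficiently large, $N\ge m$, $R\le(\log N)/16$ and $RD^2\le m$. Every $(R,D)$-robust network with at most $m$ arcs has a pool of at most $N$ lines with $\nu=1$ and $\tau>RD/16$.*

*Proof.* Let $q=RD/16$ and draw $M=\lceil16^Rq\ln m\rceil$ independent paths. A fixed set of $\lfloor q\rfloor$ arcs meets all of them with probability at most $(1-16^{-R})^M<m^{-q}$. There are at most $m^q$ such sets, so some outcome has $\tau>q$. The paths intersect pairwise, so $\nu=1$. Finally, $16^R\le N^{1/4}$ and $RD\le\sqrt{mR}\le\sqrt{N\log N}$ give $M\le N$. □

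**Stations.** A *bundle* is a set of parallel arcs. A *station* consists of $2D-1$ bundles in series, each with $D$ arcs. Partition the edges of the complete graph $K_{2D}$ into $2D-1$ perfect matchings, and identify the arcs of the $j$-th bundle with the edges of the $j$-th matching.

Each vertex $x$ of $K_{2D}$ defines a path through the station, which uses in every bundle the edge incident with $x$. We call these $2D$ paths *tracks*. Any two tracks share an arc, and every arc lies on exactly two tracks. Hence a set of at most $D/2$ arcs meets at most half of the tracks.

**Nested Bypasses.** Fix an integer $k\ge2$ and let $B_0$ be a station. To obtain $B_i$, put $k$ copies of $B_{i-1}$ in series. In parallel to each copy add a bundle of $Dk^i$ arcs, its *bypass*. The copies of $B_i$ inside $B_h$ are its *blocks of level $i$*.

**Lemma 2.3.** *Let $R=k^h$. The network $B_h$ is two-terminal series-parallel, has $RD(2D-1+hk)$ arcs and pathwidth at most $h+1$, and is $(R,D)$-robust.*

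*Proof.* The network is series-parallel by construction. Its $R$ stations have $RD(2D-1)$ arcs. The bypasses added at level $i$ have $k^{h-i}\cdot k\cdot Dk^i=kRD$ arcs.

We show by induction that $B_i$ has a path decomposition of width at most $i+1$ with the source in the first bag and the sink in the last. For $B_0$, take the pairs of consecutive vertices. For $B_i$, add the source of each copy of $B_{i-1}$ to all bags of that copy, and concatenate the decompositions. The last bag of each copy then contains both ends of its bypass.

For a nonempty set $S$ of stations, define the *route* of $S$ recursively from $B_h$ downwards. The route enters a block if the block contains a member of $S$, and takes its bypass otherwise. It thus consists of the stations of $S$ and some bypasses, at most $R$ pieces in all.

Choose $S$ uniformly among the sets of more than $R/2$ stations. Along its route, choose a track in each station and an arc in each bypass, uniformly and independently. Two resulting paths have a station in common and therefore share an arc.

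Now let $X$ be a set of at most $RD/16$ arcs. Call a block of level $i$ *damaged* if it contains more than $Dk^i/2$ arcs of $X$. The maximal damaged blocks are arc-disjoint, so together they contain at most $2|X|/D\le R/8$ stations. Let $S_X$ be the set of the other stations. We choose $S=S_X$ with probability at least $2^{-R}$.

The route of $S_X$ enters only undamaged blocks. Thus $X$ meets at most half of the tracks in each of its stations, and at most half of the arcs in each of its bypasses. Given $S=S_X$, the path avoids $X$ with probability at least $2^{-R}$. □

Without planarity, the hierarchy can be replaced by an expander.

**Lemma 2.4.** *There is a constant $c_0\ge1$ such that, for all sufficiently large $R$ and all $D$, some $(R,D)$-robust network has at most $c_0RD^2$ arcs.*

*Proof.* For a suitable constant $\Delta$ and all large $R$, there is a $\Delta$-regular graph $E$ on $R$ vertices in which any two disjoint sets of at least $R/8$ vertices are joined by an edge. A random regular graph has this property, see [12].

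Let $U$ be a set of fewer than $R/8$ vertices. We use the depth-first search argument of [4] in $E-U$. At some moment the finished and the unvisited vertices are equally many. No edge joins these two sets, so each has fewer than $R/8$ vertices. The search stack is then a path $Q_U$ with more than $R/2$ vertices.

Take a station for each vertex $v$ of $E$. Add bundles of $D$ arcs from $s$ to its source, from its sink to $t$, and from its sink to the source of each neighbouring station. We say that $v$ *owns* these bundles and its station. There are $RD(2D+\Delta+1)\le(\Delta+3)RD^2$ arcs.

Choose $U$ uniformly among the sets of fewer than $R/8$ vertices. Travel from $s$ along $Q_U$ to $t$, choosing tracks and arcs uniformly and independently. Two outcomes share a station and hence an arc.

If $|X|\le RD/16$, fewer than $R/8$ vertices own more than $D/2$ arcs of $X$. With probability at least $2^{-R}$, the set $U$ consists of exactly these vertices. In that case each of the at most $2R+1$ remaining choices avoids $X$ with probability at least $1/2$. The total probability is at least $2^{-3R-1}\ge16^{-R}$. □

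*Proof of the lower bounds in Theorem 1.2.* Put $L=(\log N)/16$. In each case we choose $R\le L$ and a constant $c\ge1$, and set $D=\lfloor\sqrt{m/(cR)}\rfloor$. We check that $D\ge1$ and that the network has at most $cRD^2\le m$ arcs. Lemma 2.2 then gives a gap of $\Omega(\sqrt{mR})$.

For (b), let $h=p-1$ and $c=h+2$. Let $k$ be the largest integer with $k^h\le L$ and $ck^{h+2}\le m$, and let $R=k^h$. Then $D\ge k$, so $B_h$ has at most $cRD^2$ arcs. Moreover,
$$R=\Theta\big(\min\{L,\,m^{(p-1)/(p+1)}\}\big),$$
as required. For $p=1$ the network is a chain graph, which also proves (a).

For (c), let $k=2$ and $c=4$. Let $R=2^h$ be the largest power of two not exceeding $\min\{L,\,m/(4\log^2m)\}$. Then $D\ge\lfloor\log m\rfloor\ge h$, so $B_h$ has at most $4RD^2$ arcs.

For (d), use Lemma 2.4 with $c=c_0$ and $R=\lfloor\min\{L,m/c\}\rfloor$. □

By Lemma 2.1(2), it remains to show $\tau/\nu=O(g(m))$ for arbitrary pools. In case (d) this is trivial.

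## 3. Planar Graphs and Excluded Minors

For a vertex set $Z$, a *$Z$-path* is a path with two distinct ends in $Z$ and no inner vertex in $Z$. We write $d(v)$ for the degree of $v$, counting parallel edges. We use two classical results.

- **Mader** [15], see also [5, Theorem 10]. If an undirected multigraph has at most $q$ edge-disjoint $Z$-paths, then some set of at most $2q$ edges meets all its $Z$-paths.
- **Lipton and Tarjan** [14]. For $r\ge1$, one can delete $O(n/\sqrt r)$ vertices from a planar graph on $n$ vertices so that every remaining component has at most $r$ vertices.

The following lemma is the main step.

**Lemma 3.1.** *Let $H$ be a loopless plane multigraph, $Z$ an independent set of vertices, and $W$ a positive integer. There is an edge set $X$ with*
$$|X|\le\frac1W\sum_{v\notin Z}d(v)^2+18W|Z|$$
*and the following property. For every component $C$ of $H-X-Z$, some set $K(C)$ of at most $4W$ edges meets all $Z$-paths of $H-X$ whose inner vertices lie in $C$.*

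*Proof.* We pack $Z$-paths without crossings and cut the graph along a sample of them.

*Step 1: Uncrossing.* A path uses a pair of edges at each inner vertex. A *crossing* in a family of edge-disjoint paths consists of two such pairs that alternate around a vertex. Let $\mathcal Q$ be a maximum family of edge-disjoint $Z$-paths. Choose it with the fewest edges and, subject to this, with the fewest crossings.

Suppose that two of its paths, with ends $a,b$ and $a',b'$, cross at $v$. If they have a common end, name the ends so that $a=a'$. Split both paths at $v$ and recombine the halves into an $(a,b')$-trail and an $(a',b)$-trail. Each trail has distinct ends and no inner vertex in $Z$. Neither repeats a vertex, since otherwise we could save edges. So both are $Z$-paths.

The pairs of edges at vertices other than $v$ are unchanged. View the pairs at $v$ as chords of a circle. We have replaced the diagonals of a quadrilateral by two opposite sides. This removes one crossing, and any further chord crosses at most as many of the two sides as of the two diagonals. This contradicts the choice of $\mathcal Q$.

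Hence $\mathcal Q$ has no crossings. Draw a small disc around each vertex outside $Z$, and reroute the paths inside these discs along disjoint chords. The members of $\mathcal Q$ become curves that meet only at their ends.

*Step 2: Sampling.* At each $z\in Z$, number the paths ending at $z$ in clockwise order. Choose a residue modulo $W$ uniformly at random, and *mark* the paths whose numbers have this residue. A path has two ends, so it is marked with probability at most $2/W$.

Let $X_1$ be the set of edges incident with an inner vertex of a marked path. Since $Z$ is independent, $X_1$ contains all edges of the marked paths. A vertex $v\notin Z$ lies on at most $d(v)/2$ members of $\mathcal Q$, and so it lies on a marked one with probability at most $d(v)/W$. Therefore we can fix the residues so that
$$|X_1|\le\frac1W\sum_{v\notin Z}d(v)^2.$$

*Step 3: Counting corners.* Let $\Gamma$ be the loopless plane multigraph on $Z$ whose edges are the marked curves. A *corner* is a sector at a vertex between cyclically consecutive edges of $\Gamma$. A vertex of degree zero or one has a single corner. Let $c(f)$ be the number of corners in the face $f$.

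By the marking rule, each corner contains fewer than $2W$ ends of unmarked curves. Each unmarked curve lies in one face and has two ends. Hence
$$\text{the face } f \text{ contains at most } Wc(f) \text{ unmarked curves.}\tag{1}$$

Call $f$ *large* if $c(f)\ge3$. We claim that
$$\sum_{f\text{ large}}c(f)\le9|Z|.\tag{2}$$
This is clear if $\Gamma$ has no edges. Suppose that it has $e\ge1$ edges. Then every face has an edge on its boundary, and thus has at least two corners. There are at most $2e+|Z|$ corners, and by Euler's formula there are at least $e-|Z|$ faces. So $\sum_f(c(f)-2)\le3|Z|$, and all terms are nonnegative. Since $c(f)\le3(c(f)-2)$ for large faces, (2) follows.

*Step 4: Blocking a face.* Every edge of $H-X_1$ lies in a face of $\Gamma$, apart from a possible end in $Z$. Two such edges with a common end outside $Z$ lie in the same face. Let $H_f$ be the subgraph formed by the edges of $H-X_1$ in $f$.

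If a member of $\mathcal Q$ uses an edge of $H_f$, then it is unmarked and its curve lies in $f$. So we may replace the members of $\mathcal Q$ whose curves lie in $f$ by any edge-disjoint $Z$-paths of $H_f$, and the family stays edge-disjoint. As $\mathcal Q$ is maximum, (1) shows that $H_f$ has at most $Wc(f)$ edge-disjoint $Z$-paths. By Mader's theorem, some set $K_f$ of at most $2Wc(f)$ edges meets all $Z$-paths of $H_f$.

Let $X$ be the union of $X_1$ and the sets $K_f$ of the large faces. By (2), it has the required size. For a component $C$ of $H-X-Z$, all $Z$-paths of $H-X$ through $C$ lie in a single graph $H_f$. If there is such a path, then $f$ is not large, and we take $K(C)=K_f$. Otherwise we take $K(C)=\emptyset$. □

**Theorem 3.2.** *Every unit-capacity instance with at most $m$ arcs and a planar core has dual gap $O(m/\log m)$.*

*Proof.* Let $H$ be the core, with degrees measured in $H$. For a threshold $W$, put $Z_W=\{v:d(v)\ge W\}$ and
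$$\Phi(W)=\frac1W\sum_{v\notin Z_W}d(v)^2+W|Z_W|.$$
If $W$ ranges over powers of two, geometric series give
$$\sum_W\Phi(W)=\sum_v\Big(\sum_{W>d(v)}\frac{d(v)^2}{W}+\sum_{W\le d(v)}W\Big)\le\sum_v4d(v)\le8m.$$
Hence some $W\le m^{1/8}$ has $\Phi(W)=O(m/\log m)$. Fix this $W$ and let $Z=Z_W$.

The graph $H-Z$ has at most $2m$ non-isolated vertices. Apply the theorem of Lipton and Tarjan to them with $r=\lceil\sqrt m\rceil$. Let $X_0$ be the set of edges of $H$ incident with the $O(m^{3/4})$ vertices it selects. These vertices have degree less than $W$, so $|X_0|=O(m^{7/8})$.

Apply Lemma 3.1 to $H-X_0$, omitting the edges with both ends in $Z$. We obtain a set $X$ with $|X|\le18\Phi(W)$. Call the components of $H-X_0-X-Z$ *cells*. Each cell $C$ has at most $r$ vertices and comes with a set $K(C)$ of at most $4W$ edges.

Let $P$ be a line avoiding $X_0\cup X$, and split it into segments at its vertices in $Z$. The inner vertices of each segment lie in a single cell. There are three kinds of segments:

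- at most two *end segments*, which contain $s$ or $t$ and have at most $r+1$ arcs each;
- single arcs with both ends in $Z$;
- *transits*, which are $Z$-paths through a cell.

There are at most $|Z|$ segments of the last two kinds.

We build a cover $Y$, starting from $Y=X_0\cup X$. As long as some line $P$ avoids $Y$, we *select* it. We add to $Y$ all arcs of $P$ outside its transits, and the set $K(C)$ for every cell $C$ through which $P$ has a transit. Each round adds at most
$$4W|Z|+2(r+1)=O(m/\log m)$$
arcs. These include the first arc of $P$, so the process ends. It remains to show that there are at most $3\nu$ rounds.

Once $K(C)$ has been added, no line selected later has a transit through $C$. So each cell is transited by at most one selected line.

Suppose that a selected line $P'$ shares an arc with a line $P$ selected earlier. Since $P'$ avoids the arcs added for $P$, the shared arc lies on a transit of $P$ through some cell $C$. In particular it has an end in $C$. As $P'$ has no transit through $C$, one of its end segments visits $C$.

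The end segments of $P'$ visit at most two cells. Hence each selected line shares arcs with at most two earlier ones. We can therefore colour the selected lines greedily with three colours so that lines of the same colour are arc-disjoint. It follows that there are at most $3\nu$ of them. □

This completes the proof of Theorem 1.2(c). For other excluded minors we obtain the same bound up to a factor $\log\log m$.

**Proposition 3.3.** *Fix $a\ge4$. Every unit-capacity instance with at most $m$ arcs whose core has no $K_a$-minor has dual gap $O_a(m\log\log m/\log m)$.*

*Proof.* Subdividing all arcs doubles $m$ and creates no $K_a$-minor in the core. So assume that the core is simple, and let $\lambda=\lceil\log m\rceil$.

There are $\Theta(\log m/\log\log m)$ disjoint intervals of the form $[W,W\lambda^4)$ in $[1,\sqrt m]$. For one of them, the vertices whose degrees lie in it are incident with $O(m\log\log m/\log m)$ edges. Delete these edges. Let $Z$ be the set of vertices that had degree at least $W\lambda^4$. Then $|Z|\le2m/(W\lambda^4)$, and all other vertices now have degree less than $W$.

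By Joret, Lochet and Seweryn [13], a $K_a$-minor-free graph with $n$ vertices and maximum degree at most $W$ can be split into components of at most $n/2$ vertices by deleting $O_a(\sqrt{Wn})$ edges. Apply this repeatedly outside $Z$ until all components have at most $r=W\lambda^2$ vertices. Distribute the cost of each split equally among the vertices of the component. The charges to one vertex sum geometrically to $O_a(\sqrt{W/r})$, so we delete $O_a(m/\lambda)$ further edges.

Every surviving line has at most $(|Z|+1)(r+1)=O(m/\lambda^2)$ arcs. Now apply Lemma 2.1(1). □

## 4. Tree-Like Graph Classes

**Forests and Bounded Pathwidth.** Here it is enough to make all lines short. We use a layering argument of the kind employed for fractional fragility by Dvořák and Sereni [8].

**Lemma 4.1.** *Let $\rho$ be a positive integer. The vertices of a graph $H$ of pathwidth at most $p$ can be coloured with $\rho$ colours so that every path missing a colour has fewer than $2(p+1)!\,\rho^p$ vertices. For a forest, the same holds with the bound $2\rho$.*

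*Proof.* In a forest, root each tree and colour the vertices by their depth modulo $\rho$.

For pathwidth we use induction on $p$. If $p=0$, every path has one vertex. For $p\ge1$, take a path decomposition of width at most $p$ with nonempty bags. Select the first bag. Then repeatedly select the first later bag that is disjoint from the last selected one. The selected bags are pairwise disjoint, and their union $U$ meets every bag. Hence $H-U$ has pathwidth at most $p-1$, and we colour it by induction. Give the vertices of the $j$-th selected bag the colour $j$ modulo $\rho$.

Let $Q$ be a path missing a colour. The bags meeting $Q$ are consecutive, so at most $\rho-1$ of them are selected. Thus $Q$ has at most $(\rho-1)(p+1)$ vertices in $U$. They split $Q$ into at most $\rho(p+1)$ possibly empty paths of $H-U$, each missing a colour. By induction,
$$|V(Q)|+1\le\rho(p+1)\cdot2\,p!\,\rho^{p-1}=2(p+1)!\,\rho^p.\qquad\square$$

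*Proof of the upper bounds in Theorem 1.2(a) and (b).* Colour the core by Lemma 4.1, ignoring edge multiplicities. Some colour class is incident with at most $2m/\rho$ arcs of $G$. Applying Lemma 2.1(1) to these arcs gives
$$\tau\le2m/\rho+2(p+1)!\,\rho^p\,\nu$$
for pathwidth $p$. Take $\rho=\lceil m^{1/(p+1)}\rceil$. For treewidth one we get $\tau\le2m/\rho+2\rho\nu$, and we take $\rho=\lceil\sqrt m\rceil$. □

This completes the proof of Theorem 1.2.

**Series-Parallel Networks.** A two-terminal series-parallel network is built from single arcs by binary series and parallel compositions. To obtain the exact constant, we shrink the stations to single arcs and make the bypasses thinner.

*Proof of the lower bound in Theorem 1.3.* Let $F_0$ be a single arc, called a *base arc*. To obtain $F_j$, put two copies of $F_{j-1}$ in series and add a bundle of $2^{j-1}$ arcs from the source to the sink. Then $F_j$ has $2^j$ base arcs and $2^j(1+j/2)$ arcs in all.

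We claim that after deleting $x<2^j$ arcs from $F_j$, some path from source to sink omits at most $2x$ base arcs. This is clear for $j=0$. For $j\ge1$, if each copy of $F_{j-1}$ loses fewer than $2^{j-1}$ arcs, concatenate the paths given by induction. Otherwise one copy loses at least $2^{j-1}$ arcs. Then an arc of the bundle survives, and it omits $2^j\le2x$ base arcs.

Put $q$ copies of $F_h$ in series, let $n=q2^h$, and give each copy a bypass of $n$ arcs. This network has $n$ base arcs and $n(1+h/2+q)$ arcs in all. Let the pool consist of all $(s,t)$-paths with more than $n/2$ base arcs. Then $\nu=1$.

Suppose that $|X|<n/4$. In each copy containing fewer than $2^h$ arcs of $X$, use the path from the claim. Bypass all other copies on arcs outside $X$. The resulting path avoids $X$ and omits at most $2|X|<n/2$ base arcs. Hence $\tau\ge n/4$.

Finally, let $h=\lfloor\log m-\frac32\log\log m\rfloor$, and let $q$ be largest such that there are at most $m$ arcs. Then $q=\Theta(\sqrt{\log m})$, so $q\to\infty$ and $q=o(h)$. It follows that $n=(2+o(1))\,m/\log m$. □

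*Proof of the upper bound in Theorem 1.3.* Fix a binary decomposition tree of $G$. Each node $u$ represents a two-terminal subnetwork. Let $\kappa(u)$ be the size of a minimum cut between its terminals. A line that uses an arc of $u$ passes from the source of $u$ to its sink, and so meets every such cut. We first show that
$$\sum_{u\text{ series node}}\kappa(u)\le|A(G)|-\kappa(G)\le m.\tag{3}$$
This holds for a single arc. If the two children of the root have cut values $\kappa_1$ and $\kappa_2$, then by induction their subtrees contribute at most $|A(G)|-\kappa_1-\kappa_2$. A parallel root adds nothing and has $\kappa(G)=\kappa_1+\kappa_2$. A series root adds $\kappa(G)$ and has $2\kappa(G)\le\kappa_1+\kappa_2$. This proves (3).

Call a series node *heavy* if $\kappa(u)>m/\log^2m$, and *light* otherwise. By (3), there are at most $\log^2m$ heavy nodes. The *rank* of a light node is the number of its proper ancestors that are light.

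Let $T=\lfloor\log m-4\log\log m\rfloor$. By (3), there is a $j\in\{0,\dots,T-1\}$ such that the set $\mathcal U$ of light nodes of rank $j$ has total cut value at most $m/T$. Call an arc *exposed* if it belongs to no member of $\mathcal U$. An exposed arc has at most $j$ light ancestors.

We bound the number of exposed arcs on a line. The nodes it traverses form a subtree in which exactly the series nodes have two children. Deleting the heavy nodes leaves at most $2\log^2m+1$ subtrees. In each of them only light nodes branch, so at most $2^j$ of its leaves are exposed arcs. Thus every line has at most
$$\ell=(2\log^2m+1)\,2^T=O(m/\log^2m)$$
exposed arcs.

Fix a minimum cut in each member of $\mathcal U$. A line avoiding all these cuts has only exposed arcs. So Lemma 2.1(1) gives $\tau\le m/T+\ell\nu$. If $\nu\ge2$, then $\tau/\nu\le m/(2T)+\ell$.

Now let $\nu=1$. Since the members of $\mathcal U$ are light, we can partition $\mathcal U$ greedily into $\mathcal U_1$ and $\mathcal U_2$, each of total cut value at most $m/(2T)+m/\log^2m$. Let $Y_i$ be the union of the cuts of the members of $\mathcal U_i$.

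If $Y_1$ is not a cover, some line $P$ avoids it and hence uses no arc of a member of $\mathcal U_1$. Every line shares an arc with $P$. That arc is exposed or belongs to a member of $\mathcal U_2$, and in the latter case the line meets $Y_2$. So $Y_2$ together with the exposed arcs of $P$ is a cover.

In all cases $\tau/\nu\le m/(2T)+O(m/\log^2m)=(\frac12+o(1))\,m/\log m$. □

Two cases remain undecided by a factor of $\log\log m$. Is the dual gap $O(m/\log m)$ whenever the core excludes a fixed minor? Is it $O(m/\log m)$ on all acyclic networks?

## References

[1] R. Aharoni, P. Erdős, and N. Linial. Optima of dual integer linear programs. *Combinatorica*, 8:13–20, 1988.

[2] N. Alon. Covering a hypergraph of subgraphs. *Discrete Math.*, 257:249–254, 2002.

[3] N. R. Aravind and R. Saxena. Parameterized complexity of path set packing. arXiv:2209.08757.

[4] I. Ben-Eliezer, M. Krivelevich, and B. Sudakov. The size Ramsey number of a directed path. *J. Combin. Theory Ser. B*, 102:743–755, 2012.

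[5] H. Bruhn, M. Heinlein, and F. Joos. Frames, $A$-paths and the Erdős–Pósa property. arXiv:1707.02918.

[6] H. Bruhn, M. Heinlein, and F. Joos. The edge-Erdős–Pósa property. arXiv:1809.11038.

[7] C. Büsing and S. Stiller. Line planning, path constrained network flow and inapproximability. *Networks*, 57:106–113, 2011.

[8] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. arXiv:1907.12634.

[9] P. Erdős, R. L. Graham, and E. Szemerédi. On sparse graphs with dense long paths. *Comput. Math. Appl.*, 1:365–369, 1975.

[10] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18:3–20, 1997.

[11] T. Gima, T. Hanaka, Y. Kobayashi, Y. Otachi, T. Shirai, A. Suzuki, Y. Tamura, and X. Zhou. On the complexity of list $\mathcal H$-packing for sparse graph classes. arXiv:2312.08639.

[12] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43:439–561, 2006.

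[13] G. Joret, W. Lochet, and M. T. Seweryn. Edge separators for graphs excluding a minor. arXiv:2212.10998.

[14] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9:615–627, 1980.

[15] W. Mader. Über die Maximalzahl kantendisjunkter $A$-Wege. *Arch. Math.*, 30:325–336, 1978.

[16] C. Puhl and S. Stiller. The maximum capacity of a line plan is inapproximable. Preprint, TU Berlin.

[17] L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *Mathematical Foundations of Computer Science*, LNCS 53, pages 162–176, 1977.
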